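# A Projection and Contraction Method That Solves Monotone Linear Complementarity Problems to Max-Norm Residual ε with O(ε^{-2/3}) Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable linear complementarity problems

$$u\ge 0,\qquad Mu+q\ge 0,\qquad u^T(Mu+q)=0,$$

where the $l\times l$ matrix $M$ is positive semidefinite and may be nonsymmetric. Equations and free variables are allowed. Given a bound $L\ge\|M\|_2$, we construct a projection and contraction method that brings the max-norm of the residual down to $\varepsilon$ with $O(1+(LD/\varepsilon)^{2/3})$ multiplications by $M$ or $M^T$. Here $D$ is the Euclidean distance from the start point to the solution set and need not be known. The best earlier bound that we know for this class is $O(LD/\varepsilon)$.

If the distance is measured in $\ell_s$ and the residual in $\ell_p$, with $1\le s\le2\le p\le\infty$, the exponent is $1/(1+1/s-1/p)$. In sufficiently high dimension, no deterministic method can improve these bounds by more than an absolute factor. The count does not include an inner iteration on stored rows and columns of $M$. For sparse matrices we also give a variant with a bound on the total arithmetic.

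**Key Words.** Projection, Contraction, Linear complementarity problem, Maximum norm, Matrix–vector complexity, Convex quadratic programming.

## 1. Introduction

Let $M\in R^{l\times l}$, $q\in R^l$ and $I\subset\{1,\dots,l\}$. We study the generalized linear complementarity problem

$$\text{(GLCP)}\qquad\begin{cases}u_i\ge0,\quad (Mu+q)_i\ge0,\quad u_i(Mu+q)_i=0,& i\in I,\\ (Mu+q)_i=0,& i\notin I.\end{cases}\tag{1}$$

Write $\Omega=\{u\mid u_i\ge0\text{ for }i\in I\}$, let $P_\Omega$ be the projection onto $\Omega$, and let $\Omega^*$ be the solution set. Our standing assumptions are that $u^TMu\ge0$ for all $u$ and that $\Omega^*\neq\emptyset$. For a start point $u^{(0)}$ put

$$D_s=\min\{\|u^{(0)}-u^*\|_s\mid u^*\in\Omega^*\},$$

and let $L>0$ be an upper bound for $\|M\|_2$. By a *product* we mean one multiplication of a vector by $M$ or $M^T$.

Under these assumptions He [5] gave a method with two products per iteration whose distance to $\Omega^*$ decreases to zero. His convergence theorem gives no rate. His computations are stopped by a test on the max-norm of

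$$e(u)=u-P_\Omega[u-(Mu+q)].\tag{2}$$

Several rates have been established since. Variants of the method converge linearly, with a factor governed by an error bound constant [6], [18], and their averages converge at the rate $O(1/k)$ [2]. Anchored methods reduce the Euclidean norm of the residual to $\varepsilon$ with $O(LD_2/\varepsilon)$ products. This was shown up to a logarithm in [4], without constraints in [20], and with constraints in [3]. For the Euclidean norm this order is optimal [13], and the constant in the lower bound is studied in [16].

For the max-norm, we know of no bound for (1) better than the one inherited from the Euclidean norm. Coordinate structure has, however, led to faster rates for matrix games [8] and for convex quadratic minimization over the $\ell_1$-ball [14].

We show that a point with $\|e(u)\|_\infty\le\varepsilon$ can be found with

$$O\big(1+(LD_2/\varepsilon)^{2/3}\big)\tag{3}$$

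products. More generally, for $1\le s\le2\le p\le\infty$, a point with $\|e(u)\|_p\le\varepsilon$ can be found with

$$O\big(1+(LD_s/\varepsilon)^{1/(1+1/s-1/p)}\big)\tag{4}$$

products. The constants are absolute, and (4) is optimal for deterministic methods in high dimension.

The method uses a diagonal scaling that varies with the iteration, a possibility raised in [5, Section 7]. When a coordinate has travelled far, we read its row and column of $M$, lower its weight, and treat it implicitly from then on. The contraction inequality itself shows that this happens to few coordinates.

The improvement has a price. Unlike He's method, ours needs $L$ and has an inner iteration. The quantity that decreases at each step is a scaled distance to a regularized solution, and we do not claim that the Euclidean distance to $\Omega^*$ is monotone.

Section 2 introduces the residual and the measure function. Section 3 gives the search direction and the algorithm, and Section 4 proves (4). Section 5 applies the result to convex quadratic programs. Section 6 proves the lower bound and discusses related methods, and Section 7 bounds the arithmetic for sparse matrices. Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and arithmetic is exact.

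## 2. The Residual and a Measure Function

For $u\in\Omega$ let $N(u)$ be the normal cone of $\Omega$. It consists of the vectors $\xi$ with $\xi_i\le0$ if $i\in I$ and $u_i=0$, and $\xi_i=0$ otherwise. It is invariant under positive diagonal scalings, and

$$v-P_\Omega(v)\in N(P_\Omega(v)),\qquad(\xi_i-\xi_i')(u_i-u_i')\ge0\quad\text{for }\xi\in N(u),\ \xi'\in N(u').\tag{5}$$

Hence $T(u)=Mu+q+N(u)$ is monotone, and $u\in\Omega^*$ if and only if $0\in T(u)$. We define the *residual* $r(u)$ of $u\in\Omega$ by

$$r_i(u)=\begin{cases}\min\{0,(Mu+q)_i\}&\text{if }i\in I\text{ and }u_i=0,\\(Mu+q)_i&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $u\in\Omega$ and $f\in T(u)$. Then $|e_i(u)|\le|r_i(u)|\le|f_i|$ for all $i$. Moreover, $u$ solves* (1) *with $q$ replaced by $q-r(u)$.*

*Proof.* Put $w=Mu+q$. If $i\in I$ and $u_i=0$, then $e_i=r_i=\min\{0,w_i\}$ and $f_i\le w_i$. If $i\in I$ and $u_i>0$, then $r_i=f_i=w_i$ and $e_i=\min\{u_i,w_i\}$. If $i\notin I$, all three numbers equal $w_i$. The last assertion holds because $r(u)\in T(u)$. □

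It therefore suffices to make $r(u)$ small. Dividing $M$ and $q$ by $L$ preserves $\Omega^*$ and divides $r$ by $L$. **From here through Theorem 4 we assume $\|M\|\le1$.**

We use Huber's function [7],

$$h_\kappa(t)=\tfrac12t^2-\tfrac12(|t|-\kappa)_+^2 .$$

It is convex in $t$ and nondecreasing in $\kappa$. Its derivative is the projection of $t$ onto $[-\kappa,\kappa]$. For $\tau>0$, $|t|\le\tau$ and $a\in R$ put

$$B_\tau(a,t)=\tfrac12(a-t)^2-\tfrac12(|a|-2\tau)_+^2 .$$

In particular, $B_\tau(a,0)=h_{2\tau}(a)$.

**Lemma 2.** *Let $|t|\le\tau$, let $a,\bar t\in R$, and put $\pi=h_{2\tau}'(a)$. Then*

$$B_\tau(a,t)\ge h_\tau(a-t),\tag{6}$$

$$B_\tau(a,t)\ge\tfrac12(t-\pi)^2,\tag{7}$$

$$(t-\pi)(\bar t-a)\ge B_\tau(a,t)-\tfrac12(t-\bar t)^2.\tag{8}$$

*Proof.* Inequality (6) follows from $|a|-2\tau\le|a-t|-\tau$. Since $(|a|-2\tau)_+=|a-\pi|$,

$$B_\tau(a,t)=\tfrac12(t-\pi)^2+(t-\pi)(\pi-a).$$

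The last term is nonnegative by the projection property, which gives (7). The same identity yields

$$(t-\pi)(\bar t-a)=B_\tau(a,t)+\tfrac12(t-\pi)^2-(t-\pi)(t-\bar t),$$

and (8) follows. □

The method has three parameters: $n=2^S$ with an integer $S\ge1$, a real number $m\in[2,n]$, and a threshold $\tau>0$. It runs in stages $j=0,\dots,S-1$. Put

$$\delta=1/m,\qquad\mu_j=2^j/n,\qquad\tau_j=\tau/4^j .$$

The method maintains a point $x\in R^l$ and a growing index set $J$. Let $x^j$ and $J_j$ be their values at the beginning of stage $j$, and let $x^S,J_S$ be their final values. Define

$$\omega_j(u)=\frac\delta2\|u-x^j\|^2+(1-\delta)\sum_{i\notin J_j}h_{2\tau_j}(u_i-x^j_i),\qquad R_j=\sum_{k=0}^j\mu_k\nabla\omega_k,\qquad R_{-1}=0.\tag{9}$$

The $i$th component of $\nabla\omega_j$ depends only on $u_i$ and has slopes in $[\delta,1]$. Since $\sum_{k<S}\mu_k<1$, each $R_j$ with $j<S$ acts coordinatewise, is monotone, and is 1-Lipschitz.

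For $0\le j<S$ the map $u\mapsto Mu+q+R_j(u)$ is continuous and strongly monotone. A variational inequality with such a map on a nonempty closed convex set has exactly one solution [9]. Thus there is a unique $u^j$ with

$$0\in T(u^j)+R_j(u^j).\tag{10}$$

We let $u^{-1}$ be any point of $\Omega^*$, so that (10) also holds for $j=-1$. The points $u^j$ appear only in the analysis.

Given $J$, let $W$ be the diagonal matrix with entries $\delta$ on $J$ and $1$ elsewhere. Write $\langle v,w\rangle_W=v^TWw$ and $\|v\|_W^2=\langle v,v\rangle_W$. Let $\Pi$ be the projection that sets the coordinates in $J$ to zero.

We call $(x,J)$ *admissible for stage $j$* if $J\supset J_j$ and $|x_i-x_i^j|\le\tau_j$ for all $i\notin J$. For such a pair the measure function is

$$\Phi_j(x,J)=\frac\delta2\|x-u^j\|^2+(1-\delta)\sum_{i\notin J}B_{\tau_j}(u_i^j-x_i^j,\;x_i-x_i^j).\tag{11}$$

All its terms are nonnegative by (7). For fixed $J$ it differs from $\frac12\|x-u^j\|_W^2$ by a constant.

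**Theorem 1.** *Let $(x,J)$ be admissible for stage $j$. Then*

(i) $\Phi_j(x^j,J_j)=\omega_j(u^j)\le\omega_j(u^{j-1})$;

(ii) $\|x-x^j\|_W^2\le4\Phi_j(x,J)+4\omega_j(u^j)$;

(iii) *if $(x,J)=(x^{j+1},J_{j+1})$, then* $\omega_{j+1}(u^j)\le\Phi_j(x,J)$.

*Proof.* The equality in (i) follows from the definitions. The monotone operator $T+R_{j-1}$ contains $-\mu_j\nabla\omega_j(u^j)$ at $u^j$ and $0$ at $u^{j-1}$. Hence $\nabla\omega_j(u^j)^T(u^{j-1}-u^j)\ge0$, and convexity of $\omega_j$ proves (i).

For (ii), write

$$\|x-x^j\|_W^2=\delta\|x-x^j\|^2+(1-\delta)\sum_{i\notin J}(x_i-x_i^j)^2 .$$

In the first term use $\|x-x^j\|^2\le2\|x-u^j\|^2+2\|u^j-x^j\|^2$. In the sum use

$$t^2\le2(t-\pi)^2+2\pi^2\le4B_{\tau_j}(a,t)+4B_{\tau_j}(a,0),$$

which follows from (7). Finally, (iii) follows from (6) because $2\tau_{j+1}\le\tau_j$. □

## 3. The Search Direction and the Algorithm

Let $(x,J)$ be admissible for stage $j$, and put $M_J=M-\Pi M\Pi$. This matrix consists of the entries of $M$ whose row or column belongs to $J$. It is known after two products for each index of $J$.

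For $y\in R^l$ let $\tilde y$ agree with $y$ on $J$ and with $x$ outside $J$. Define

$$G(y)=y-x+\tfrac18W^{-1}\big[Mx+q+M_J(y-x)+R_j(\tilde y)\big].$$

A *predictor* is a pair $y\in\Omega$, $\xi\in N(y)$ such that

$$\|G(y)+\tfrac18W^{-1}\xi\|_W\le\tfrac14\|x-y\|_W.\tag{12}$$

Once $Mx$ and $M_J$ are available, evaluating $G$ requires no product. We find a predictor by Tseng's iteration [19].

**Lemma 3.** *A predictor can be found with $O(m\log m)$ evaluations of $G$ and projections onto $\Omega$.*

*Proof.* For every $v$,

$$v^TM_Jv\ge-\|\Pi v\|^2\ge-\|v\|_W^2 .$$

The map $y\mapsto R_j(\tilde y)$ is monotone and 1-Lipschitz, and $\|M_J\|\le2$. Therefore, in the $W$-inner product, $G$ is strongly monotone with modulus $7/8$ and Lipschitz with constant $1+3m/8\le m$. Let $z^*$ be the zero of $G+N$.

Put $\beta=1/(2m)$ and $z_0=x$, and iterate

$$y_t=P_\Omega[z_t-\beta G(z_t)],\qquad z_{t+1}=y_t-\beta[G(y_t)-G(z_t)].$$

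By (5), the vector $g_t=(z_t-z_{t+1})/\beta$ equals $G(y_t)+\frac18W^{-1}\xi_t$ for a known $\xi_t\in N(y_t)$. Thus $\langle g_t,y_t-z^*\rangle_W\ge\frac12\|y_t-z^*\|_W^2$. Also $\|z_{t+1}-y_t\|_W\le\frac12\|z_t-y_t\|_W$. Hence

$$\begin{aligned}\|z_{t+1}-z^*\|_W^2&=\|z_t-z^*\|_W^2-\|z_t-y_t\|_W^2+\|z_{t+1}-y_t\|_W^2-2\beta\langle g_t,y_t-z^*\rangle_W\\&\le\|z_t-z^*\|_W^2-\tfrac34\|z_t-y_t\|_W^2-\beta\|y_t-z^*\|_W^2\\&\le(1-\beta/2)\|z_t-z^*\|_W^2 .\end{aligned}$$

Put $\eta_t=(1-\beta/2)^{t/2}$ and $\Delta=\|x-z^*\|_W$. These inequalities give

$$\|z_t-z^*\|_W\le\eta_t\Delta,\qquad\|y_t-z^*\|_W\le3\eta_t\Delta,\qquad\|g_t\|_W\le4m\eta_t\Delta .$$

Since $\|x-y_t\|_W\ge(1-3\eta_t)\Delta$, condition (12) holds as soon as $\eta_t\le1/(16m+3)$. □

Given a predictor, we take the search direction

$$d=\tfrac18W^{-1}\big[My+q+\xi+R_{j-1}(y)+\mu_j\nabla\omega_j(\tilde y)\big].\tag{13}$$

**Theorem 2.** *Let $(x,J)$ be admissible for stage $j$, and let $(y,\xi)$ be a predictor. Then*

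$$\langle d,x-u^j\rangle_W\ge\tfrac12\|d\|_W^2+\tfrac14\|x-y\|_W^2+\frac{\mu_j}8\Phi_j(x,J).\tag{14}$$

*Proof.* Put $z=x-y$ and $u=u^j$. By the definitions of $d$ and $G$,

$$d-z=G(y)+\tfrac18W^{-1}\xi+\tfrac18W^{-1}\big[-\Pi M\Pi z+R_{j-1}(y)-R_{j-1}(\tilde y)\big].$$

The vector in brackets vanishes on $J$ and has norm at most $2\|\Pi z\|\le2\|z\|_W$. With (12) this gives $\|d-z\|_W\le\frac12\|z\|_W$. Therefore

$$\langle d,z\rangle_W-\tfrac12\|d\|_W^2=\tfrac12\|z\|_W^2-\tfrac12\|d-z\|_W^2\ge\tfrac38\|z\|_W^2.\tag{15}$$

Next, (10) and the monotonicity of $T+R_{j-1}$ give

$$\langle d,y-u\rangle_W\ge\frac{\mu_j}8\,[\nabla\omega_j(\tilde y)-\nabla\omega_j(u)]^T(y-u).\tag{16}$$

We estimate the last scalar product term by term. If $i\in J$, then $\tilde y_i=y_i$, and the $i$th term is at least

$$\delta(y_i-u_i)^2\ge\frac\delta2(x_i-u_i)^2-\delta z_i^2 .$$

If $i\notin J$, put $a=u_i-x_i^j$, $t=x_i-x_i^j$, $\bar t=y_i-x_i^j$ and $\pi=h'_{2\tau_j}(a)$. Since $\tilde y_i=x_i$ and $|t|\le\tau_j$, the $i$th term equals

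$$\delta(t-a)(\bar t-a)+(1-\delta)(t-\pi)(\bar t-a).$$

By (8) and the inequality $(t-a)(\bar t-a)\ge\frac12(t-a)^2-\frac12(t-\bar t)^2$, this is at least

$$\frac\delta2(x_i-u_i)^2+(1-\delta)B_{\tau_j}(a,t)-\frac12z_i^2 .$$

Summing over $i$ in (16), we obtain

$$\langle d,y-u\rangle_W\ge\frac{\mu_j}8\big(\Phi_j(x,J)-\|z\|_W^2\big).$$

Adding (15) and using $\mu_j\le1$ proves (14). □

**Algorithm HPC$(n,m,\tau)$ (Projection and Contraction with Huber Regularization)**

Given $u^{(0)}\in R^l$, set $x:=u^{(0)}$ and $J:=\emptyset$.

For $j=0,\dots,S-1$, set $x^j:=x$ and $J_j:=J$. Repeat the following step until $28/\mu_j$ steps with $\alpha=1$ have been made in this stage.

1. Compute $Mx$, a predictor $(y,\xi)$, the product $My$, and the direction $d$ of (13).
2. Let $\alpha$ be the largest number in $[0,1]$ for which $(x-\alpha d,J)$ is admissible. Set $x:=x-\alpha d$.
3. Add to $J$ every $i\notin J$ with $|x_i-x_i^j|=\tau_j$. If more than $32m/2^j$ indices have entered $J$ in this stage, stop and report failure. Otherwise read the row and column of $M$ for each new index.

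After the last stage, return

$$\hat u=P_\Omega[x-(Mx+q+R_{S-1}(x))].\tag{17}$$

A step with $\alpha<1$ always enlarges $J$. Hence stage $j$ has at most $(28n+32m)/2^j\le60n/2^j$ steps, apart from a step that reports failure. At most $64m$ rows and $64m$ columns are read. Including (17) and the evaluation of $r(\hat u)$, every run, successful or not, uses at most

$$2(120n+1)+128m+2\le370n\tag{18}$$

products. We have not tried to optimize the constants.

## 4. Convergence

**Theorem 3.** *If a step of stage $j$ changes $(x,J)$ into $(x^+,J^+)$, then*

$$\Phi_j(x^+,J^+)\le\Big(1-\frac{\alpha\mu_j}8\Big)\Phi_j(x,J)-\frac\alpha4\|x-y\|_W^2.\tag{19}$$

*At most $32\,\omega_j(u^j)/\tau_j^2$ indices enter $J$ during the stage.*

*Proof.* For fixed $J$ we have

$$\Phi_j(x^+,J)=\Phi_j(x,J)-\alpha\langle d,x-u^j\rangle_W+\frac{\alpha^2}2\|d\|_W^2 .$$

Since $\alpha\le1$, Theorem 2 bounds this by the right side of (19). Enlarging $J$ deletes nonnegative terms from (11). This proves (19).

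Suppose that $i$ enters $J$, and put $a=u_i^j-x_i^j$. Recall that $1-\delta\ge\frac12$.

If $|a|\le\tau_j/2$, the deleted term is $(1-\delta)B_{\tau_j}(a,\pm\tau_j)\ge\tau_j^2/16$. The function $\Phi_j$ starts at $\omega_j(u^j)$, stays nonnegative, and increases neither when $x$ moves nor when $J$ grows. So there are at most $16\omega_j(u^j)/\tau_j^2$ indices of this kind.

If $|a|>\tau_j/2$, then $i$ contributes at least $\tau_j^2/16$ to $\omega_j(u^j)$. The same bound therefore holds for the number of these indices. □

**Theorem 4.** *Let $\|M\|\le1$, and suppose that $4D_s\le m^{1/s}\tau$ for some $s\in[1,2]$. Then Algorithm* HPC$(n,m,\tau)$ *does not fail, and*

$$\|r(\hat u)\|_p\le52\,m^{1/p}\,\frac\tau n\qquad\text{for all }p\in[2,\infty].\tag{20}$$

*Proof.* Choose $u^{-1}\in\Omega^*$ with $\|u^{-1}-u^{(0)}\|_s=D_s$. Since $h_{2\tau}(t)\le(2\tau)^{2-s}|t|^s$ and $\|\cdot\|\le\|\cdot\|_s$,

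$$\omega_0(u^{-1})\le\frac{D_s^2}{2m}+4\tau^2\Big(\frac{D_s}{2\tau}\Big)^s\le\frac{m\tau^2}{32}+\frac{m\tau^2}2\le m\tau^2 .$$

Put $E_j=m\tau^2/32^j=m\tau_j^2/2^j$. Suppose that stage $j$ is reached and that $\omega_j(u^{j-1})\le E_j$. Then $\omega_j(u^j)\le E_j$ by Theorem 1(i). By Theorem 3, at most $32m/2^j$ indices enter $J$, so the stage is completed. Moreover,

$$\Phi_j(x^{j+1},J_{j+1})\le(1-\mu_j/8)^{28/\mu_j}E_j\le\exp(-7/2)\,E_j\le E_{j+1}.\tag{21}$$

Theorem 1(iii) now gives $\omega_{j+1}(u^j)\le E_{j+1}$. By induction, all stages are completed, (21) holds for each of them, and $|J_S|\le64m$.

For the rest of the proof let $x=x^S$, $u=u^{S-1}$ and $R=R_{S-1}$, and let $W$ and $\Pi$ belong to $J_S$. By (5) and (17),

$$f:=(x-\hat u)-M(x-\hat u)-R(x)\in T(\hat u).\tag{22}$$

We first bound $x-\hat u$. From (11) and (21),

$$\|x-u\|^2\le\frac{2E_S}\delta=\frac{2m^2\tau^2}{n^5}\le\frac{\tau^2}{n^2}.$$

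The right side of (17) is a 3-Lipschitz function of $x$, and by (10) it has $u$ as a fixed point. Hence $\|x-\hat u\|\le4\tau/n$, and

$$\|(x-\hat u)-M(x-\hat u)\|\le8\tau/n.\tag{23}$$

It remains to bound $R(x)$. Weights only decrease as $J$ grows, so Theorem 1(ii) and (21) give $\|x^{k+1}-x^k\|_W^2\le\frac{33}8E_k$ for every $k<S$. For $v=x-x^j$ it follows that

$$\|v\|_W\le\frac{(33/8)^{1/2}}{1-32^{-1/2}}\,E_j^{1/2}\le3\sqrt m\,\tau_j .$$

Thus $\delta\|v\|\le\sqrt\delta\,\|v\|_W\le3\tau_j$ and $\|\Pi v\|\le3\sqrt m\,\tau_j$. Since $|h_{2\tau_j}'(t)|\le\min\{|t|,2\tau_j\}$, we obtain

$$\|\nabla\omega_j(x)\|_\infty\le\delta\|v\|+2\tau_j\le5\tau_j,$$

$$\|\nabla\omega_j(x)\|\le\delta\|v\|+\|\Pi v\|+2\tau_j|J_S|^{1/2}\le22\sqrt m\,\tau_j .$$

Now $\sum_j\mu_j\tau_j\le2\tau/n$. Together with (22) and (23), this gives

$$\|f\|_\infty\le18\tau/n,\qquad\|f\|\le52\sqrt m\,\tau/n .$$

The inequality $\|f\|_p\le\|f\|^{2/p}\|f\|_\infty^{1-2/p}$ and Lemma 1 prove (20). □

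We now drop the normalization of $M$. The distance $D_s$ is not needed as an input, because the residual of an output can be tested.

**Theorem 5.** *Let $M$ be positive semidefinite with $\|M\|\le L$, and let $\Omega^*\ne\emptyset$. Fix $u^{(0)}\in R^l$, $\varepsilon>0$ and $p\in[2,\infty]$. For $n=2,4,8,\dots$, apply Algorithm* HPC *to $(M/L,q/L)$, starting from $u^{(0)}$, with*

$$m=n,\qquad\tau=\frac{n\varepsilon}{52\,L\,m^{1/p}}.\tag{24}$$

*Stop at the first output whose residual for $(M,q)$ satisfies $\|r(\hat u)\|_p\le\varepsilon$. This procedure terminates, and for every $s\in[1,2]$ it uses at most*

$$1480\,\max\Big\{1,\ \big(208\,LD_s/\varepsilon\big)^{1/(1+1/s-1/p)}\Big\}$$

*products.*

*Proof.* With $\tau$ as in (24), the hypothesis of Theorem 4 reads

$$n\,m^{1/s-1/p}\ge208\,LD_s/\varepsilon,\tag{25}$$

and its conclusion for the original data is $\|r(\hat u)\|_p\le\varepsilon$. Since $m=n$, the last value of $n$ is at most twice the maximum in the statement. By (18), all runs together use at most 740 times that value. □

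By Lemma 1 this proves (3) and (4). Three cases are listed below.

| Distance | Residual | Products, for small $\varepsilon$ |
|---|---|---|
| $\ell_2$ | $\ell_2$ | $O(LD_2/\varepsilon)$, the known optimal order |
| $\ell_2$ | $\ell_\infty$ | $O((LD_2/\varepsilon)^{2/3})$ |
| $\ell_1$ | $\ell_\infty$ | $O((LD_1/\varepsilon)^{1/2})$ |

Restarting the procedure makes the Euclidean distance to $\Omega^*$ converge as well. Robinson [15] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitzian at every point. Applied to $T^{-1}$ at $0$, this gives constants $\theta_p,\bar\varepsilon>0$, depending on the problem, such that

$$\operatorname{dist}(u,\Omega^*)\le\theta_p\|r(u)\|_p\qquad\text{whenever }u\in\Omega,\ \|r(u)\|_p\le\bar\varepsilon.\tag{26}$$

**Corollary 1.** *Under the assumptions of Theorem* 5, *let $u^{(k)}$ be the output for tolerance $2^{-k}$ and start point $u^{(k-1)}$. For every $k\ge1$ with $2^{-k}\le\bar\varepsilon$,*

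$$\operatorname{dist}(u^{(k)},\Omega^*)\le\theta_p2^{-k},$$

*and computing $u^{(k+1)}$ takes $O(1+(L\theta_p)^{1/(3/2-1/p)})$ products.*

*Proof.* The first assertion is (26). For the second, apply Theorem 5 with $s=2$ and $D_2/\varepsilon\le2\theta_p$. □

For $p=2$ this is the linear dependence on the error bound constant that is usual for restarted methods. For $p=\infty$ the exponent is $2/3$, although $\theta_\infty$ may be larger than $\theta_2$.

## 5. Application to Convex Quadratic Programs

Let $H$ be symmetric and positive semidefinite, and consider

$$\text{(CQP)}\qquad\min\Big\{\tfrac12x^THx+c^Tx\ \Big|\ (Ax)_i\ge b_i\ (i\in I_1),\ \ (Ax)_i=b_i\ (i\notin I_1),\ \ x_i\ge0\ (i\in I_2)\Big\}.$$

As in [5], the optimality conditions are a problem (1) for the primal–dual pair $u=(x,y)$, with

$$M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

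**Corollary 2.** *Suppose that* (CQP) *has a solution and that a positive bound $L\ge\|H\|+\|A\|$ is given. Then $O(1+(LD_2/\varepsilon)^{2/3})$ multiplications by $H$, $A$ and $A^T$ suffice to find an exact primal–dual solution of* (CQP) *with $b,c$ replaced by vectors $\tilde b,\tilde c$ satisfying*

$$\|\tilde b-b\|_\infty\le\varepsilon,\qquad\|\tilde c-c\|_\infty\le\varepsilon .$$

*Proof.* The matrix $M$ is positive semidefinite and $\|M\|\le L$. Apply Theorem 5 with $p=\infty$, and then the last assertion of Lemma 1. □

The case $H=0$ is linear programming.

## 6. Relationship to Other Methods

We first show that Theorem 5 is optimal up to an absolute factor. The argument is the classical one for the Euclidean norm, in the manner of Nemirovsky [13]. It applies to the other norms because it needs only $O(k)$ coordinates.

**Theorem 6.** *Let $1\le s\le2\le p\le\infty$, $L,D>0$, $k\ge0$, $l\ge3k+3$, $I=\emptyset$ and $u^{(0)}=0$. Consider a deterministic method that is given $q$ and accesses $M$ through at most $k$ products. There is a solvable problem* (1) *with $M^T=-M$, $\|M\|\le L$ and $D_s\le D$ on which its output $u$ satisfies*

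$$\|e(u)\|_p=\|r(u)\|_p\ge\frac{LD}{6(k+1)^{1+1/s-1/p}}.$$

*Proof.* Put $l_0=3k+3$ and $\sigma=D\,l_0^{1/2-1/s}(k+1)^{-1/2}$. We shall choose orthonormal vectors $v_1,\dots,v_{2k+2}$ supported on the first $l_0$ coordinates, and set

$$M=\frac L2\sum_{i=1}^{2k+1}(v_{i+1}v_i^T-v_iv_{i+1}^T),\qquad q=\frac{L\sigma}2v_1 .$$

Then $M^T=-M$ and $\|M\|\le L$. The vector $\sigma\sum_{i\text{ even}}v_i$ solves $Mu+q=0$, and its $s$-norm is at most $l_0^{1/s-1/2}\sigma\sqrt{k+1}=D$.

We may assume that the method makes exactly $k$ queries. Fix $v_1$. When the method asks its $t$th query, choose $v_{t+1}$ orthogonal to all queries so far and to $v_1,\dots,v_t$. All later vectors will also be orthogonal to these queries, so the answer is determined by $v_1,\dots,v_{t+1}$.

After the output $u$ is known, choose the remaining vectors orthogonal to the queries, to $u$, and to their predecessors. At most $3k+2$ conditions are imposed on any vector, so these choices are possible.

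For $w=\sum_{i\text{ odd}}v_i$ we have $Mw=\frac L2v_{2k+2}$, which is orthogonal to $u$. Hence $w^T(Mu+q)=L\sigma/2$, and $\|Mu+q\|\ge L\sigma/(2\sqrt{k+1})$. The residual is supported on $l_0$ coordinates, so

$$\|Mu+q\|_p\ge l_0^{1/p-1/2}\|Mu+q\|\ge\frac{LD\,l_0^{1/p-1/s}}{2(k+1)} .$$

Since $1/s-1/p\le1$, the assertion follows. □

The same order holds when all variables are sign-constrained. Split $u=u^+-u^-$ and use the data

$$\begin{pmatrix}M&-M\\-M&M\end{pmatrix},\qquad\begin{pmatrix}q\\-q\end{pmatrix}.$$

This doubles the dimension and the norm of the matrix and does not increase $D_s$. For each $i$, one of $\pm(Mu+q)_i$ is nonpositive and so appears unchanged in both $e$ and $r$.

A sharper analysis of the extragradient method or of its anchored versions would not give (3). Take $M=\operatorname{diag}(0,L)$, $q=(2\varepsilon,0)^T$, $I=\{1,2\}$ and $u^{(0)}=(D,0)^T$. With step sizes $O(1/L)$, these methods move $u_1$ by $O(k\varepsilon/L)$ in $k$ steps. Since $r_1(u)=2\varepsilon$ as long as $u_1>0$, they need on the order of $LD/\varepsilon$ steps.

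The closest earlier result is that of Karmarkar, O'Carroll and Sidford [8]. They solve normalized bilinear games over two simplices, or over a ball and a simplex, with $O(\varepsilon^{-2/3})$ products up to logarithms. Lower bounds for such games are due to Kornowski and Shamir [10]. The method of [8] also learns part of the matrix and uses it inside proximal steps whose arithmetic is not counted.

Their result covers the max-norm violation of a system of linear equations or inequalities, even with the largest row norm in place of $L$. For that special case the exponent $2/3$ is theirs. It does not directly give (3), because complementarity is a nonconvex condition and a duality gap controls $\min\{u_i,(Mu+q)_i\}$ only through its square root. Theorem 5 treats complementarity for every positive semidefinite $M$ and has no logarithmic factor.

For symmetric $M$, accelerated gradient methods already attain the exponent $1/2$ in the Euclidean norm [11], and we claim no improvement for that subclass. Methods that exploit the symmetric block of a quadratic program [12] can likewise be preferable when $\|A\|$ is much smaller than $\|H\|$.

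Several ingredients are borrowed. The relative error test (12), followed by a correction step, is in the style of Solodov and Svaiter [17]. Accumulating regularizers of increasing strength is an idea of Allen-Zhu [1], and Lan, Ouyang and Zhang [11] used it to remove logarithmic factors. What is specific here is the combination of Huber regularization with a permanent change of weight, which lets Theorem 3 bound both the error and the number of rows read.

## 7. An Extension—Limiting the Inner Work

For a general matrix, a run of Algorithm HPC uses $O(n\,l\,m^2\log m)$ operations besides its products. Thus the choice $m=n$ is appropriate when products are expensive. For a sparse matrix, capping $m$ keeps the inner work of a step within the bound for one product.

**Theorem 7.** *In addition to the assumptions of Theorem* 5, *let $l\ge2$, and let $M$ be stored explicitly with at most $\nu\ge1$ nonzero entries in each row and column. Put $K=LD_2/\varepsilon$. Then a point $u\in\Omega$ with $\|r(u)\|_\infty\le\varepsilon$ can be found in*

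$$O\Big(\nu l\Big[1+K^{2/3}+K\Big(\frac{\log l}l\Big)^{1/4}\Big]\Big)$$

*arithmetic operations and comparisons.*

*Proof.* Use the procedure of Theorem 5 with $p=\infty$, but take

$$m=\min\{n,\bar m\},\qquad\bar m=\max\{2,(l/\log l)^{1/2}\}.$$

By (25) with $s=2$, it stops with $n=O(1+K^{2/3}+K/\sqrt{\bar m})$.

Consider a step of stage $j$. The products, the evaluations of the regularizers at $x$, $y$ and $\tilde y$, and the update cost $O((j+1)\nu l)$.

Let $J'$ consist of $J$ and all indices joined to $J$ by a nonzero entry of $M$. Both $|J'|$ and the number of nonzero entries of $M_J$ are $O(\nu m)$. For $i\notin J'$,

$$G_i(y)=y_i-x_i+\tfrac18(Mx+q+R_j(x))_i$$

in the normalized data, and no other component of $G$ depends on $y_i$. One scalar projection therefore gives $y_i$ and $\xi_i$ for which the $i$th component of the vector on the left of (12) vanishes.

It remains to apply Lemma 3 to the block $J'$, on which $G$ has the same monotonicity and Lipschitz constants. Condition (12) for this block implies (12) for the whole vector. The inner iteration costs $O((j+1)\nu m^2\log m)$, which is $O((j+1)\nu l)$ by the choice of $\bar m$.

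Stage $j$ has $O(n/2^j)$ steps, and $\sum_j(j+1)2^{-j}$ is finite. So a run costs $O(n\nu l)$, and summing over the doubled values of $n$ completes the proof. □

A method that uses $O(K)$ full products has the corresponding bound $O(\nu lK)$. For $K\ge1$, Theorem 7 improves this by a factor of order $\min\{K^{1/3},(l/\log l)^{1/4}\}$.

## 8. Conclusions

For the class of problems treated in [5], and given a bound $L$ on $\|M\|$, the max-norm stopping test can be met with $O(1+(LD_2/\varepsilon)^{2/3})$ products. Theorems 5 and 6 determine the dimension-independent deterministic complexity, up to an absolute factor, for all $1\le s\le2\le p\le\infty$.

Our constants are large, and we have made no numerical experiments. We do not know whether the same order can be reached with a monotonically decreasing Euclidean distance, or with only $O(l)$ additional operations per product.
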